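# A short convergence proof for a limited memory Quasi-Newton method in strongly convex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the limited memory Quasi-Newton method of Lapucci and Mansueto for unconstrained multi-objective optimization. Their main theorem concerns twice continuously differentiable objectives whose Hessians are bounded and uniformly positive definite on a convex initial level set. It states that the iterates converge R-linearly to a Pareto optimal point. We give a short, self-contained proof under the same assumptions. A compactness argument replaces all the estimates on the Quasi-Newton matrices. One inequality then shows that the level sets of the iterates shrink geometrically to a single point, which yields convergence, its rate and Pareto optimality together.

**Keywords** Multi-objective optimization · Quasi-Newton methods · Limited memory · R-linear convergence

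**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

In Multi-Objective Optimization (MOO), several functions have to be minimized together, and the goal is a point where none of them can be lowered without raising another. Descent methods approach such points through steps that improve every objective. Examples are the steepest descent [1], conjugate gradient [2] and Quasi-Newton [3, 4] algorithms.

For large scalar problems, the reference Quasi-Newton scheme is L-BFGS [5, 6]. Lapucci and Mansueto [7] extended it to MOO, using one matrix for all the objectives as in [3]. In the smooth, strongly convex case, they proved R-linear convergence to a Pareto optimal point [7, Propositions 4 and 5]. Their analysis combines the trace and determinant estimates of Liu and Nocedal [6] with three lemmas adapted from Prudente and Souza [4]. It establishes first that a Pareto optimal cluster point exists, then that it is unique, and finally the rate.

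Shorter tools are available for parts of this task. Mannel, Aggrawal and Modersitzki [8] bound the scalar L-BFGS matrices and their inverses by two norm recursions, with no determinants. Linear rates for other MOO methods have been obtained through merit functions by Tanabe, Fukuda and Yamashita [9] and by Chen, Tang and Yang [10, 11].

The proof given here needs neither matrix estimates nor merit functions. It has three steps:

- (i) the update is unaffected by rescaling a stored pair of vectors, so all the matrices lie in one compact set of positive definite matrices;
- (ii) by the usual computation with the Wolfe conditions, each step therefore lowers every objective by a fixed multiple of the squared norm of an aggregated gradient;
- (iii) by strong convexity, the same norm controls both the remaining decrease and the size of the current level set, so the level sets shrink geometrically to a point, which is automatically Pareto optimal.

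Section 2 fixes the notation and Sect. 3 recalls the algorithm. The proof is in Sect. 4. In Sect. 5, we compare it with earlier arguments and identify the ideas that it borrows, before concluding in Sect. 6. The appendices contain two complements on which the proof does not depend: an explicit rate, and the existence of Wolfe step sizes.

## 2 Preliminaries

The problem under study is

$$\min_{x\in\mathbb{R}^n} F(x)=(f_1(x),\dots,f_m(x))^T, \tag{1}$$

with $F$ continuously differentiable. We write $J_F$ for its Jacobian, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones and $\Delta=\{\lambda\in\mathbb{R}^m\mid\lambda\ge\mathbf 0,\ \mathbf 1^T\lambda=1\}$ for the unit simplex. Inequalities between vectors are componentwise. Positive definite matrices are understood to be symmetric. As in [4, 7], we set

$$\mathcal D(x,d)=\max_{j=1,\dots,m}\nabla f_j(x)^Td.$$

**Definition 1** A point $\bar x$ is *Pareto optimal* for (1) if no $y\in\mathbb{R}^n$ satisfies both $F(y)\le F(\bar x)$ and $F(y)\ne F(\bar x)$.

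Given $s,u\in\mathbb{R}^n$ with $s^Tu>0$, the inverse BFGS update of a symmetric matrix $H$ is

$$\mathcal U(H,s,u)=(I-\rho us^T)^TH(I-\rho us^T)+\rho ss^T,\qquad \rho=\frac1{s^Tu}. \tag{2}$$

It is well known that this update preserves positive definiteness [12]. Indeed,

$$z^T\mathcal U(H,s,u)z=(z-p)^TH(z-p)+\rho(s^Tz)^2,\qquad p=\rho(s^Tz)u. \tag{3}$$

If $H$ is positive definite and $z\ne\mathbf 0$, both terms are nonnegative. The second is positive when $s^Tz\neq0$, and the first is positive when $s^Tz=0$.

## 3 The limited memory Quasi-Newton method

Algorithm 1 is the method of [7]. We let the initial matrix $H^k_{(0)}$ depend on the iteration; in [7] it is one positive definite matrix $H^0$.

---

**Algorithm 1** Limited Memory Quasi-Newton Method [7]

**Require:** $x_0\in\mathbb{R}^n$, $\gamma\in(0,1/2)$, $\sigma\in(\gamma,1)$, $M\in\mathbb{N}_+$.

**For** $k=0,1,2,\dots$:

1. Obtain $H^k$ from $H^k_{(0)}$ by applying (2) successively with the pairs $(s_i,u_i)$, $i=\max\{0,k-M\},\dots,k-1$.
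2. Choose
$$\lambda^k\in\arg\min_{\lambda\in\Delta}\ \lambda^TJ_F(x_k)H^kJ_F(x_k)^T\lambda. \tag{4}$$
3. Set $g_k=J_F(x_k)^T\lambda^k$ and $d_k=-H^kg_k$.
4. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Wolfe conditions
$$F(x_{k+1})\le F(x_k)+\mathbf 1\gamma\alpha_k\mathcal D(x_k,d_k), \tag{5}$$
$$\mathcal D(x_{k+1},d_k)\ge\sigma\mathcal D(x_k,d_k). \tag{6}$$
5. Store
$$s_k=x_{k+1}-x_k,\qquad u_k=\sum_{j=1}^m\lambda^k_j\,[\nabla f_j(x_{k+1})-\nabla f_j(x_k)]. \tag{7}$$

---

If $g_k=\mathbf 0$, the method stops. In that case we set $x_i=x_k$, $\lambda^i=\lambda^k$ and $g_i=\mathbf 0$ for all $i>k$, so that the analysis also covers finite termination.

**Remark 1** In [7], the product $H^kJ_F(x_k)^T$ is computed by a two-loop recursion, and the step size $\alpha_k=1$ is tried first. Neither choice matters below. A different value of $\rho$ is also prescribed there when $s_k^Tu_k\le0$. The proof of Lemma 2 shows that this case does not occur under the assumptions of the theorem.

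## 4 Convergence analysis

We denote the level set of the $k$-th iterate by

$$\mathcal L_k=\{y\in\mathbb{R}^n\mid F(y)\le F(x_k)\}.$$

The following hypotheses correspond to Assumptions 2 and 3 of [7].

**Assumption 1** The function $F$ is twice continuously differentiable and $\mathcal L_0$ is convex. There are $0<a\le b$ such that the eigenvalues of $\nabla^2f_j(x)$ lie in $[a,b]$ for all $j$ and all $x\in\mathcal L_0$.

**Assumption 2** There are $0<h_1\le h_2$ such that every $H^k_{(0)}$ belongs to the set $\mathcal H_0$ of symmetric matrices with eigenvalues in $[h_1,h_2]$.

**Remark 2** Assumption 2 holds for any fixed positive definite $H^0$. Assumption 1 enters only through two standard consequences of Taylor's formula: for all $x,y\in\mathcal L_0$ and all $j$,

$$f_j(y)\ge f_j(x)+\nabla f_j(x)^T(y-x)+\frac a2\|y-x\|^2, \tag{8}$$

$$\|\nabla f_j(y)-\nabla f_j(x)\|\le b\|y-x\|. \tag{9}$$

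Two lemmas precede the main result. The first one considers at once all the matrices that the algorithm might build. Let

$$\mathcal P=\{(s,u)\mid s\ne\mathbf 0,\ \ s^Tu\ge a\|s\|^2,\ \ \|u\|\le b\|s\|\},$$

and let $\mathcal H$ be the set of matrices obtained from $\mathcal H_0$ by at most $M$ updates with pairs in $\mathcal P$. Thus $\mathcal H=\mathcal H_0\cup\dots\cup\mathcal H_M$, where $\mathcal H_{l+1}=\mathcal U(\mathcal H_l\times\mathcal P)$.

**Lemma 1** *The matrices in $\mathcal H$ are positive definite, and there exists $\delta\in(0,1]$ such that*

$$z^THz\ge\delta\,\|z\|\,\|Hz\|\qquad\forall H\in\mathcal H,\ \forall z\in\mathbb{R}^n. \tag{10}$$

**Proof** Positive definiteness follows from (3). Since $\mathcal U(H,ts,tu)=\mathcal U(H,s,u)$ for $t>0$, we have

$$\mathcal H_{l+1}=\mathcal U(\mathcal H_l\times\mathcal P_1),\qquad \mathcal P_1=\{(s,u)\mid\|s\|=1,\ s^Tu\ge a,\ \|u\|\le b\}.$$

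The sets $\mathcal H_0$ and $\mathcal P_1$ are compact, and $\mathcal U$ is continuous where $s^Tu>0$. By induction each $\mathcal H_l$ is compact, and so is $\mathcal H$. We take as $\delta$ the minimum of the positive continuous function $z^THz/\|Hz\|$ over $H\in\mathcal H$ and $\|z\|=1$. It is at most $1$ by the Cauchy–Schwarz inequality. □

**Lemma 2** *Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy, for all $k\ge0$,*

$$F(x_{k+1})\le F(x_k)-\mathbf 1\,c\,\|g_k\|^2,\qquad c=\frac{\gamma(1-\sigma)\delta^2}{b}. \tag{11}$$

**Proof** Suppose inductively that $x_k\in\mathcal L_0$ and $(s_i,u_i)\in\mathcal P$ for all $i<k$, which is trivially true for $k=0$. Then $H^k\in\mathcal H$. We may assume $g_k\ne\mathbf 0$, since otherwise (11) is an equality from $k$ onwards.

By (4), $g_k$ minimizes $g^TH^kg$ over the convex hull of the gradients $\nabla f_j(x_k)$. Hence $(\nabla f_j(x_k)-g_k)^TH^kg_k\ge0$ for all $j$, and (10) gives

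$$D_k:=-\mathcal D(x_k,d_k)\ge g_k^TH^kg_k\ge\delta\|g_k\|\|d_k\|>0. \tag{12}$$

Thus $s_k\neq\mathbf 0$ and, by (5), $x_{k+1}\in\mathcal L_0$. Adding (8) to the same inequality with $x$ and $y$ exchanged, we get $s_k^T[\nabla f_j(x_{k+1})-\nabla f_j(x_k)]\ge a\|s_k\|^2$. Averaging this inequality and (9) with the weights $\lambda^k_j$ shows that $(s_k,u_k)\in\mathcal P$, which closes the induction.

Finally, (6) and (9) imply

$$(1-\sigma)D_k\le\mathcal D(x_{k+1},d_k)-\mathcal D(x_k,d_k)\le b\,\alpha_k\|d_k\|^2.$$

Together with (12), this bounds the decrease guaranteed by (5):

$$\gamma\alpha_kD_k\ge\frac{\gamma(1-\sigma)}{b}\,\frac{D_k^2}{\|d_k\|^2}\ge c\,\|g_k\|^2. \qquad\square$$

The next statement contains Propositions 4 and 5 of [7].

**Proposition 1** *Under Assumptions 1 and 2, any sequence $\{x_k\}$ generated by Algorithm 1 converges R-linearly to a Pareto optimal point $x^*$ of problem (1). More precisely, there exists $C\ge0$ such that, for all $k\geq 0$,*

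$$\|x_k-x^*\|\le C\,q^{k/2},\qquad q=1-2\gamma(1-\sigma)\delta^2\,\frac ab\in(0,1). \tag{13}$$

*In particular, $\sum_{k\ge0}\|x_k-x^*\|<\infty$.*

**Proof** Note that $q=1-2ac$, and that $q\in(0,1)$ because $2\gamma(1-\sigma)<1$, $\delta\le1$ and $a\le b$. By Lemma 2, $\mathcal L_0\supseteq\mathcal L_1\supseteq\cdots$. For any $y\in\mathcal L_k$, averaging (8) at $x=x_k$ with the weights $\lambda^k_j$ gives

$$0\le\sum_{j=1}^m\lambda^k_j\,[f_j(x_k)-f_j(y)]\le\|g_k\|\,\|y-x_k\|-\frac a2\|y-x_k\|^2\le\frac{\|g_k\|^2}{2a}. \tag{14}$$

We use this chain twice. First, take $y=x_l$ with $l>k$. By Lemma 2, each bracket in (14) is at least $c\sum_{i=k}^{l-1}\|g_i\|^2$. Letting $l\to\infty$, we find that $T_k=\sum_{i\ge k}\|g_i\|^2$ is finite and that $2ac\,T_k\le\|g_k\|^2$. Therefore

$$T_{k+1}=T_k-\|g_k\|^2\le q\,T_k,\qquad\text{and so}\qquad\|g_k\|^2\le T_k\le q^kT_0.$$

Second, the third member of (14) is nonnegative. With $C=2\sqrt{T_0}/a$, it follows that

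$$\|y-x_k\|\le\frac2a\|g_k\|\le C\,q^{k/2}\qquad\forall y\in\mathcal L_k. \tag{15}$$

The sets $\mathcal L_k$ are nonempty, closed and nested, and by (15) their diameters tend to zero. By Cantor's intersection theorem, they have exactly one common point $x^*$. Taking $y=x^*$ in (15) proves (13), and hence the summability.

Lastly, if $F(y)\le F(x^*)$, then $y$ belongs to every $\mathcal L_k$, so that $y=x^*$. Thus $x^*$ is Pareto optimal. □

## 5 Comparison with earlier proofs

### 5.1 The matrices

In [7, Lemma 8], following [6], the angle condition comes from the direct update of $B^k=(H^k)^{-1}$. That argument uses the square root of an averaged Hessian, one recursion for the trace, another for the determinant, and a conversion of both into eigenvalue bounds. The shortest alternative known to us is [8, Lemma 4.1]. It estimates $\|B^k\|$ through the direct update and $\|H^k\|$ through the inverse one, so it needs both formulas and the fact that they are inverse to each other.

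Lemma 1 needs only three evident properties of (2): continuity, scale invariance and preservation of positive definiteness. We know of no source for this argument for L-BFGS, although it is elementary enough to have been noticed before. Compactness is also used by Yang and Yuan [13] to obtain an R-linear estimate for limited memory steepest descent on quadratics. Lemma 1 gives no value for $\delta$, and the theorem does not require one. A value is nevertheless supplied in Appendix A.

### 5.2 The iterates

In [7], a Zoutendijk condition shows that the steepest common descent direction tends to zero. The continuity of that direction gives a stationary cluster point, which is optimal by convexity. A second argument excludes other cluster points. A third obtains the rate from a scalarization built with the multipliers at the limit.

The merit function approach instead contracts the quantity $\sup_y\min_j[f_j(x_k)-f_j(y)]$. This is done in [10, Theorem 5.3] for a variable metric method whose matrices are assumed to be bounded and uniformly positive definite, and in [11, Theorem 4.2] for a subspace method with Wolfe steps. These contractions are the closest counterparts of our recursion for $T_k$, and are about as short. They concern function values, however, and further steps are needed to reach the iterates and their limit. In [10], for instance, convergence to a Pareto optimal point is derived from a separate theorem.

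In Proposition 1, those steps disappear because (15) is applied to the whole level set, before any limit is known. The steepest descent direction, Pareto stationarity and subsequences are never needed.

The individual estimates have clear precedents:

- The step size computation in Lemma 2 is the classical one behind Zoutendijk's condition [12], extended to MOO in [2].
- The first inequality in (15) appears in [4, Lemma 4.4] and [7, Lemma 9] for the steepest descent direction, with $y$ equal to an already constructed limit.
- Localizing a solution in a ball by strong convexity is also the starting point of geometric descent [14].
- Bounding the tail of a series by its first term is a standard way to obtain linear rates, used for example in [15].

### 5.3 The rate

The factor obtained in [7] in place of $q$ is $\bar r=1-\gamma(1-\sigma)\delta^2a^2/(8b^2)$. There, $\delta$ is a lower bound on the cosine of the angle between $s_k$ and $B^ks_k$. This is the angle between $H^kg_k$ and $g_k$, the only one to which we apply (10). For the same $\delta$, we have $1-q=16\,(b/a)(1-\bar r)$, so the shorter argument loses nothing in the passage from the angle to the rate.

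## 6 Conclusions

We proved the convergence theorem of Lapucci and Mansueto, under its original smoothness and strong convexity assumptions, from a compactness lemma, the standard Wolfe estimate and inequality (14). Second derivatives served only to obtain (8) and (9). The result therefore also holds for continuously differentiable objectives that satisfy these two inequalities on $\mathcal L_0$, with $0<a\le b$.

## A An explicit constant

**Proposition 2** *Let $\kappa=b/a$, $\mu=\min\{h_1,a/b^2\}$ and $\nu=\max\{h_2,1/a\}$. Then (10) holds with*

$$\delta=\frac{\mu}{\nu}\,(10\kappa^2)^{-M}.$$

*Consequently, the factor $q$ in Proposition 1 can be chosen to depend only on $a,b,h_1,h_2,M,\gamma,\sigma$, and not on $n$ or $m$.*

**Proof** Let $(s,u)\in\mathcal P$. The last term of (3) equals $\tau\|p\|^2$, where $\tau=s^Tu/\|u\|^2$. By the definition of $\mathcal P$ and the Cauchy–Schwarz inequality,

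$$\frac a{b^2}\le\tau\le\frac{\|s\|^2}{s^Tu}\le\frac1a,\qquad\|p\|\le\kappa\|z\|.$$

In particular $\tau\in[\mu,\nu]$. Since $z=(z-p)+p$ and $\kappa\ge1$, we also have

$$\tfrac12\|z\|^2\le\|z-p\|^2+\|p\|^2\le5\kappa^2\|z\|^2.$$

Suppose that the eigenvalues of $H$ lie in $[\mu',\nu']\supseteq[\mu,\nu]$, with $\mu'>0$. By (3), those of $\mathcal U(H,s,u)$ then lie in $[\mu'/2,\,5\kappa^2\nu']$. By induction, every $H\in\mathcal H$ has its eigenvalues in $[2^{-M}\mu,\,(5\kappa^2)^M\nu]$. Hence $z^THz\ge2^{-M}\mu\|z\|^2\ge\delta\|z\|\|Hz\|$. □

## B Existence of Wolfe step sizes

Proposition 1 applies to any run of Algorithm 1. For completeness, we check that Step 4 can always be performed, by the standard argument (cf. [2, 7]). The proof of Lemma 2 shows that $x_k\in\mathcal L_0$ and $\mathcal D(x_k,d_k)<0$ whenever that step is reached.

**Proposition 3** *Under Assumption 1, if $x_k\in\mathcal L_0$ and $\mathcal D(x_k,d_k)<0$, then some $\alpha_k>0$ satisfies (5) and (6).*

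**Proof** By (8), every $y\in\mathcal L_0$ satisfies $\|y-x_0\|\le2\|\nabla f_1(x_0)\|/a$, so $\mathcal L_0$ is bounded. Let

$$\psi_j(\alpha)=f_j(x_k+\alpha d_k)-f_j(x_k)-\gamma\alpha\mathcal D(x_k,d_k).$$

We have $\psi_j(0)=0$ and $\psi_j'(0)\le(1-\gamma)\mathcal D(x_k,d_k)<0$, so $\max_j\psi_j$ is negative for small $\alpha>0$. It cannot be negative for all $\alpha>0$, since $\mathcal L_0$ contains no half-line. Let $\alpha_k$ be its smallest positive zero. Then (5) holds.

Choose $j$ with $\psi_j(\alpha_k)=0$. Since $\psi_j<0$ on $(0,\alpha_k)$, we have $\psi_j'(\alpha_k)\ge0$. Therefore

$$\mathcal D(x_k+\alpha_kd_k,d_k)\ge\nabla f_j(x_k+\alpha_kd_k)^Td_k\ge\gamma\mathcal D(x_k,d_k)>\sigma\mathcal D(x_k,d_k),$$

which gives (6). □
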